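# Measuring the Information Leakage of Systems with Memory from Sampled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical measurements of information leakage usually assume that trial runs are independent. We determine what can be measured when a system carries one of $S$ hidden states from each run to the next. Fix $I\ge2$ inputs and $J\ge2$ outputs, and let $S$ grow. Take $S^\theta$ runs on uniformly random inputs, where $1\le\theta\le2$, divided into a growing number of sessions, each much longer than $\log S$. We prove that the best worst-case error in estimating the mutual information per run tends to exactly

$$\tfrac12\min\{\log I,\ (2-\theta)\log J\}.$$

No mixing or identifiability assumption is needed. The same argument shows that the minimax redundancy of hidden Markov sources in this range tends to $(2-\theta)\log J$ per symbol. We also show that, for $S\ge64$, merely detecting a sufficiently small leak $\varepsilon$ takes $\Omega(S^2IJ/\varepsilon)$ runs on random inputs. Given enough sessions, this is tight up to a factor of order $\log(1/\varepsilon)$. These results concern the number of runs; our estimator is not computationally efficient.

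## 1. Introduction

An implementation can leak information even when its protocol is correct, so it is useful to measure leakage on the running system. Chatzikokolakis, Chothia and Guha [4] showed how to do this from trial runs. They concluded that the estimate is accurate when the number of runs is much larger than $IJ$, the number of inputs times the number of outputs. The number of internal states does not appear in this rule, and this is one of their main reasons for preferring sampling to model checking.

Their analysis requires the system to forget everything between runs. To meet this requirement they ran their Mixminion node in a mode that holds no messages back, and they left channels with memory as further work. However, message pools, caches, queues and pseudorandom generators all persist between runs. Such state can make an output look like noise when it is in fact determined by earlier secrets.

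We ask which of these systems can be analysed statistically, and how accurately. A system with $S$ states has a transition table with $S^2IJ$ entries. Standard results on universal compression give accurate estimates from many more runs than that. They say nothing about smaller samples, which are all that a tester of a large system can collect. Nor do they tell us whether a simple test for zero leakage might be much cheaper.

Our main tool is an inequality that bounds the likelihoods of all $S$-state systems by a fractional power of one fixed channel. It implies that only a definite fraction of what looks like noise can be leakage. We then construct systems that attain this fraction.

The contributions of this paper are:

- A confidence interval for the leakage of the observed runs, valid for every $S$-state system and every known input distribution.
- The exact leading term of the best possible error for uniform inputs and many long sessions, when there are at most $S^2IJ$ runs. This covers fixed alphabets, and growing alphabets under the conditions of Theorem 5.1.
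- The limiting minimax redundancy of hidden Markov sources over a fixed alphabet, for sample sizes between $S$ and $S^2$.
- A proof that, for $S\ge64$, detecting a small leak costs almost as much as measuring it.

Section 2 gives background and related work, and Section 3 defines the model. We construct the estimate in Section 4 and show that it is optimal in Section 5. Section 6 treats tests for zero leakage, and Section 7 concludes. The appendix contains complete proofs.

## 2. Information-theoretic measures of leakage

We write $\log$ for the logarithm to base 2. If $X$ is a secret and $Y$ is an observation, the *mutual information* is

$$I(X;Y)=H(Y)-H(Y|X)=E\log\frac{P(X|Y)}{P(X)}.$$

The quantity inside the expectation is the information gained about the actual secret from the actual observation. The *capacity* of a channel is its largest mutual information over all input distributions.

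**Independent runs.** Confidence bounds for capacity are given in [4] and by Egger et al. [6]. The entropy of a distribution on $k$ symbols can be estimated to constant accuracy from order $k/\log k$ samples, and no fewer (see [16]). With fewer samples it can still be approximated within a factor [2], [15]. Our Theorem 4.1 is a counterpart of this last fact for processes with hidden state.

For independent runs, testing is much cheaper than estimation. Seyfried, Sen and Tomamichel [13] show that for $I=J$ about $I/\varepsilon$ samples, up to logarithms, distinguish zero mutual information from $\varepsilon$.

**Runs with memory.** Jiao et al. [10] use universal compression to estimate directed information. Han et al. [8] show that estimating the entropy rate of a reversible Markov chain with *visible* states takes order $S^2/\log S$ samples, under conditions on its mixing time.

For hidden states and a fixed alphabet, Han, Jiang and Wu [7] bound the redundancy of $n$ symbols by $O(S^2\log(n/S^2))$ when $n$ exceeds a multiple of $S^2$. They match this bound when $n$ is at least a large power of $S$. Sharan et al. [14] show that a window of $(\log S)/\varepsilon$ symbols predicts a hidden Markov source to within $\varepsilon$ bits. For $n=S^\theta$ this gives redundancy about $(\log J)/\theta$ per symbol. We show that the true value is $(2-\theta)\log J$, which is smaller throughout $1<\theta\le2$.

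**An example: a lookup table.** Consider a binary system that collects $k$ input bits and uses them to select a list of $2^{ak}$ words, each of $k$ bits. It picks a random word from that list and sends it during the next $k$ runs, while collecting the next inputs. It needs about $2^k$ states, up to a factor $k$.

If the lists are random, the output has nearly one bit of entropy per run, of which only $a$ bits are noise. So the system leaks about $1-a$ bits per run. Its lists have roughly $S^{1+a}$ entries in total, and a tester with fewer runs rarely sees an entry twice. Our results show that a refinement of this example is the hardest possible case.

## 3. System model and assumptions

A *system* has at most $S\ge2$ hidden states, $I\ge1$ inputs and $J\ge2$ outputs. In each *run* it reads an input $x$ in state $s$, and then outputs $y$ and moves to state $s'$ with probability $W(y,s'|s,x)$. A *session* consists of $T$ runs starting from state 1. The tester knows $S$, $I$ and $J$, and nothing else about $W$.

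The data are the inputs $X$ and outputs $Y$ of $m$ independent sessions, so there are $n=mT$ runs in all. Every session draws its input sequence from the same known distribution. We write $p(x)$ for the probability of all $n$ inputs, $W(y|x)$ for the conditional probability of all $n$ outputs, and $pW(y)=\sum_xp(x)W(y|x)$. The *realised leakage* and the *leakage* are

$$\lambda=\frac1n\log\frac{W(Y|X)}{pW(Y)},\qquad L(W)=E\lambda .$$

Thus $L(W)$ is the mutual information of one session divided by $T$.

| Symbol | Meaning |
|---|---|
| $d=S^2IJ$ | the size of the transition table |
| $\ell=\log(SJ)/\log J$ | the number of runs needed to announce a state and an output |
| $a$ | $\log(n/(SI))/\log(SJ)$, truncated to $[0,1]$ |
| $\Delta=(1-a)\log J$ | the leading term in the width of our interval |
| $\kappa=\log\log(nd)$ | a factor in the error terms |

*Figure 1. The quantities used in our bounds.*

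We assume throughout that $T\ge\ell$. For $SI\le n\le d$ we have $\Delta=\log(d/n)/\ell$.

We measure leakage under a given usage because capacity is out of reach at these sample sizes. A system may stay silent unless a session begins with a password of $S-2$ inputs, and then reveal everything. This is Moore's combination lock [11], and finding the password takes exponentially many sessions.

## 4. Estimating leakage

The method of [4] replaces the unknown channel by a matrix of observed frequencies. With hidden states we cannot observe the frequencies that we need. We instead use one channel that approximates all systems at once.

**Theorem 4.1:** There is a channel $Q$, depending only on $S,I,J,m,T$, such that $Q(y|x)\ge J^{-n}/2$ and, for every system $W$ and all $x,y$,

$$W(y|x)\le Q(y|x)^{a}\,2^{O(n\kappa/\ell)}.$$

The implied constant is absolute.

*Proof Sketch:* We can afford to describe about $(SJ)^a$ deterministic machines sampled from $W$. We describe $y$ by switching between them, keeping track of the probability that $W$ produces the rest of $y$ from the current state. A move that multiplies this probability by $g\le(SJ)^a$ can be found among roughly the first $g$ machines, so it costs about $\log g$ bits. A move with a larger gain is written out in full. It costs $\log(SJ)$ bits and gains at least $a\log(SJ)$ bits. The logarithms of the gains add up to $\log(1/W(y|x))$.

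Naming a sample by its position in a shared random list is an idea from Harsha et al. [9]. Here the list has to be paid for, and its limited length produces the exponent $a$.

We define the *apparent leakage* and the *apparent noise* by

$$\hat L=\frac1n\log\frac{Q(Y|X)}{pQ(Y)},\qquad \hat H=\frac1n\log\frac1{Q(Y|X)}.$$

Both are functions of the data, and $\hat H\le\log J+1/n$.

**Theorem 4.2:** For every system, every input distribution and every $\delta>0$, with probability at least $1-2\delta$,

$$\hat L-\frac{\log(1/\delta)}n\ \le\ \lambda\ \le\ \hat L+w+\frac{\log(1/\delta)}n ,$$

where $w=(1-a)\hat H+O(\kappa/\ell)$. For another choice of $Q$, the same statement holds with $w=(d/n)\log(e(1+n/d))$. Moreover,

$$E|\lambda-L(W)|=O\!\left(\frac{\log J}{\sqrt m}\right).$$

The lower limit is a form of the auxiliary-channel bound [1], and the second value of $w$ comes from the standard method of types [5], [7]. The first value of $w$ is the new part. Up to the error terms, it says that at most a fraction $1-a$ of the apparent noise is really leakage.

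The interval for $\lambda$ holds even for a single session. Several sessions are needed only to pass from $\lambda$ to its mean, since a system may decide at the start of a session whether to leak.

## 5. The smallest possible error

From now on the inputs are independent and uniform. The best worst-case error is

$$R=\inf_{\tilde L}\ \sup_W\ E|\tilde L(X,Y)-L(W)|,$$

where the infimum is over all estimators. The following is our main result.

**Theorem 5.1:** Let the parameters vary so that $SJ\to\infty$, $m\to\infty$ and $T/\ell\to\infty$, with $n\le S^2IJ$ and $\log I=O(\log(SJ))$. Suppose that either $\ell\to\infty$ or $S$ is always a power of $J$. Then

$$R=\tfrac12\min\{\log I,\ \Delta\}+o(\log J).$$

In particular, if $I$ and $J$ are fixed and $n=S^{\theta+o(1)}$ with $1\le\theta\le2$, then

$$R\to\tfrac12\min\{\log I,\ (2-\theta)\log J\}.$$

*Proof Sketch:* For the upper bound we report $\hat L+\Delta/2$, or the constant $\frac12\log I$ if that has a better guarantee. For the lower bound we use the lookup table of Section 2 with two kinds of random lists. One kind leaks almost nothing, and the other leaks almost $\min\{\log I,\Delta\}$. Matching moments, as in [15], [16], makes their patterns of repeated entries indistinguishable.

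For binary systems, then, the error falls linearly in $\log n$, from half a bit at $n=S$ to zero at $n=S^2$. The systems in the lower bound erase their state at short regular intervals, so the difficulty does not come from slow mixing.

A system with one input is a hidden Markov source, and the same proof determines how well such sources can be compressed.

**Corollary 5.1:** Fix $J\ge2$ and $1\le\theta\le2$, and let $n=\lfloor S^\theta\rfloor$. Let $W$ range over the laws of $n$ consecutive symbols from $S$-state hidden Markov sources, and let $Q$ range over all distributions on $n$ symbols. Then, as $S\to\infty$,

$$\min_Q\max_W\frac1nD(W\,\|\,Q)\ \to\ (2-\theta)\log J .$$

## 6. Testing for zero leakage

A test *detects leakage $\varepsilon$* if it accepts every system of capacity zero, and rejects every system with $L(W)\ge\varepsilon$, each with probability at least $2/3$. With independent runs, a test can count repeated observations long before it could estimate anything. A little hidden state removes this advantage.

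**Theorem 6.1:** There are absolute constants $c,C>0$ with the following property. Let $S\ge64$, $I,J\ge2$, $T\ge10\ell$ and $0<\varepsilon\le c\log\min\{S,I,J\}$. Every test that detects leakage $\varepsilon$ has

$$n\ \ge\ c\,\frac{S^2IJ}{\varepsilon}\,2^{-C\varepsilon\ell}.$$

If the tester may choose the inputs adaptively, the same bound holds with $S^2J$ in place of $S^2IJ$.

*Proof Sketch:* The system masks some input bits with the sum of two entries of its transition table, read at random positions. Regard each pair of positions as an edge of a graph. Until this graph contains a cycle, the masks are perfectly random to a tester who does not know the table. Sums of random table entries are used in a similar way in cryptography [3] and hashing [12].

When also $\varepsilon\le1/\ell$, the bound is $\Omega(S^2IJ/\varepsilon)$. By Theorem 4.2, order $(S^2IJ/\varepsilon)\log(2/\varepsilon)$ runs suffice even for estimation, provided that they form at least order $(\log J/\varepsilon)^2$ sessions. For $I=J$ and small $\varepsilon$, six bits of memory therefore raise the cost of testing from about $I/\varepsilon$ to at least order $I^2/\varepsilon$.

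For smaller samples our bounds agree up to a constant factor.

**Corollary 6.1:** Fix $I,J\ge2$. For $S\ge64$, $T\ge10\ell$, $m\ge\log^2S$ and $n\le S^2$, both $R$ and the smallest detectable leakage are

$$\Theta\!\left(\frac{\log\big((S^2/n)\log S\big)}{\log S}\right).$$

**A test for systems with memory.**

1) Fix the inputs, the outputs and a bound $S$ on the number of states that persist between runs.
2) Run $m$ sessions, resetting the system before each one.
3) Calculate $\hat L$ and the interval of Theorem 4.2.
4) If $\hat L>\log(1/\delta)/n$, report a leak. A system of capacity zero has $\lambda=0$, so it is reported with probability at most $\delta$.
5) Otherwise, report the upper end of the interval as a bound on the realised leakage.

## 7. Conclusion

State that is discarded after each run does not affect the cost of measuring leakage. State that persists changes the rule $n\gg IJ$ of [4] to $n\gg S^2IJ$. Below that size a partial measurement is still possible, and Theorem 5.1 gives its best accuracy.

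We have not found the exact constant for testing in Corollary 6.1, and a factor $\log(1/\varepsilon)$ remains between our bounds for very small leaks. Our channel $Q$ is a sum of exponentially many terms, so it would also be useful to find classes of systems for which a comparable channel can be computed quickly.

## Appendix

### 1. Proof of Theorem 4.1

Put

$$\Gamma=\log(nd)\ge3,\qquad b=\lceil\ell\rceil\le\Gamma,\qquad B=(SJ)^a/\Gamma^{10},$$

so that $\kappa=\log\Gamma$. If $B<\Gamma$, then $a\log J\le11\kappa/\ell$ and the uniform channel satisfies the theorem.

Assume therefore that $B\ge\Gamma$. Then $a>0$, and so $(SJ)^a\le n/(SI)$. Put $\alpha=\log B/\log(SJ)\le1$ and $D=\lfloor B\Gamma^4\rfloor$.

**Lemma A.1:** If $0\le G\le B$ and $EG\ge1/b$, then some $u\in[1/(2b),B]$ has $P(G\ge u)\ge1/(2u\Gamma^2)$.

*Proof:* Otherwise, using $\ln(2bB)\le\Gamma$ and $b\le\Gamma$,

$$EG\le\frac1{2b}+\int_{1/(2b)}^BP(G\ge u)\,du<\frac1{2b}+\frac{\ln(2bB)}{2\Gamma^2}\le\frac1b .\qquad\square$$

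**The channel $Q$.** A *machine* assigns a pair (output, next state) to every triple (phase, state, input), where the phase lies in $\{1,\dots,b\}$. When we use a machine for several consecutive runs, we use its phases $1,2,\dots$ in order.

With probability $1/2$, the channel $Q$ outputs a uniform sequence. Otherwise it chooses $D$ machines uniformly and independently, once for all sessions. It starts each session in state 1 and repeats the following *move*, stopping when the session ends.

1) Choose $j\in\{1,\dots,b\}$ uniformly.
2) Choose $i\le D$ with probability proportional to $1/i$, and use machine $i$ for $j-1$ runs.
3) With probability $1/2$, choose the next output and state uniformly. Otherwise choose another index as in step 2, and use that machine for one run.

Index $i$ has probability at least $1/(i\Gamma)$. Any given list of machines has probability at least $2^{-n/\ell}$, because

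$$DbSI\log(SJ)\le B\Gamma^6SI\le n/\ell.$$

Fix $W,x,y$. We will prove that

$$\log W(y|x)\le\alpha\log Q(y|x)+O(n\kappa/\ell).\tag{1}$$

This suffices, since $a-\alpha=10\kappa/\log(SJ)$ and $\log(1/Q)\le n\log J+1$. The latter bound also proves (1) unless

$$\log\frac1{W(y|x)}\le\alpha n\log J=\frac n\ell\log B,\tag{2}$$

so we assume (2).

**Choosing a move.** Within a session, let $\beta_t(s)$ be the probability that $W$, placed in state $s$ after $t$ runs, produces the remaining outputs of $y$ in that session from the given inputs. In particular, $\beta_T=1$.

Fix $t<T$ and $s$ with $\beta_t(s)>0$, and run $W$ from this point. If its first $j$ outputs agree with $y$ and it is then in state $s_j$, put $g_j=\beta_{t+j}(s_j)/\beta_t(s)$. Otherwise put $g_j=0$. This is a martingale with $g_0=1$.

Let $b'=\min\{b,T-t\}$. Let $\tau$ be the first $j\le b'$ with $g_j\ge B$, or $b'$ if there is none. Since $Eg_\tau=1$, we can fix $j$ such that

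$$G=g_j\mathbf 1\{\tau=j\}$$

has mean at least $1/b$. Let $G'$ be the conditional expectation of $G$ given the first $j-1$ runs. Then $G'\le g_{j-1}\mathbf 1\{\tau\ge j\}\le B$. Lemma A.1 gives a level $u$ and a *target event* $\{G'\ge u\}$ for these $j-1$ runs.

Suppose that this event occurs. Then $G'$ is determined by the current state, and $G$ is determined by the next output and state. There are two cases.

- Some output and state give $G\ge BG'$. We select them through the uniform choice in step 3, and obtain $G\ge uB$.
- Otherwise $G/G'$ is at most $B$ and has conditional mean 1. Lemma A.1 gives a level $u'$ and a second target event $\{G/G'\ge u'\}$ for the last run. On this event $G\ge uu'$.

**Choosing the machines.** Over all sessions, times and states, we have defined at most $nS+nS^2\le2nS^2$ target events. They depend only on $W,x,y$.

Draw every entry of every machine independently from the corresponding distribution $W(\cdot|s,x)$. Since the phases are distinct, each machine simulates $W$ exactly for up to $b$ runs. Consider a target event with level $u$. The probability that none of the first $\lceil2u\Gamma^3\rceil$ machines realises it is at most $e^{-\Gamma}\le1/(4nS^2)$. Also $\lceil2u\Gamma^3\rceil\le u\Gamma^4$, so there are enough machines.

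By the union bound, there is a list in which every target event is realised by a machine of index at most $u\Gamma^4$, where $u$ is the level of that event. Fix such a list.

**Adding up the costs.** With this list, the moves just described generate $y$. Call the value $g$ of $G$ the *gain* of a move. In the two cases, the probability $\pi$ that $Q$ makes the required choices is at least

$$\frac1{2b}\cdot\frac1{u\Gamma^5}\cdot\frac1{SJ}\qquad\text{or}\qquad\frac1{2b}\cdot\frac1{u\Gamma^5}\cdot\frac1{u'\Gamma^5}.$$

Each factor is at most 1, and $(SJ)^\alpha=B$. Hence in both cases

$$\pi^\alpha\ge\frac1{g\,\Gamma^{12}},\qquad g\ge\frac1{4b^2}\ge\Gamma^{-4}.\tag{3}$$

The gains telescope, so their product over all sessions is $1/W(y|x)$.

A move with $j=b'$ has length $b$ or ends a session. There are at most $n/b+m\le2n/\ell$ such moves. Every other move has $\tau=j<b'$, and so has gain at least $B$. By (2), (3) and $\log B\ge\kappa$, the number of these other moves is at most

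$$\frac{(n/\ell)\log B+8\kappa n/\ell}{\log B}\le\frac{9n}\ell .$$

We multiply (3) over at most $11n/\ell$ moves, and include the initial coin and the choice of machines. This gives

$$\alpha\log Q(y|x)\ge\log W(y|x)-\frac{132\,\kappa n}\ell-\frac n\ell-1,$$

which proves (1). □

### 2. Proof of Theorem 4.2

Both of our channels $Q$ are strictly positive. For any such channel,

$$E\,2^{n(\hat L-\lambda)}\le\sum_ypW(y)\sum_x\frac{p(x)Q(y|x)}{pQ(y)}=1 .$$

Markov's inequality gives the lower limit, with failure probability at most $\delta$. Next,

$$n(\lambda-\hat L)=\log\frac{W(Y|X)}{Q(Y|X)}+\log\frac{pQ(Y)}{pW(Y)}.$$

The last ratio has mean at most 1, so its logarithm exceeds $\log(1/\delta)$ with probability at most $\delta$. Theorem 4.1 bounds the first term by $n(1-a)\hat H+O(n\kappa/\ell)$. This gives the first value of $w$.

For the second, take $Q(y|x)=\max_WW(y|x)/Z(x)$, where $Z(x)$ normalises the sum over $y$. Then $W/Q\le Z(x)$, and

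$$Z(x)\le\sum_{y,\,\text{state paths}}\ \max_WW(y,\text{path}\,|\,x).$$

Group the terms by how often they use each of the $d$ transitions. Within a group, one $W$ maximises every term, so the group sums to at most 1. There are at most $\binom{n+d}d\le(e(1+n/d))^d$ groups.

Finally, let $Y'$ have any distribution $P$ on $J^T$ points. Then $-\log P(Y')$ is nonnegative and exceeds $T\log J+t$ with probability at most $2^{-t}$. Its second moment is therefore $O(T^2\log^2J)$. The quantity $n\lambda$ is a sum of $m$ independent terms, each a difference of two such variables. Hence $\operatorname{Var}\lambda=O(\log^2J/m)$. □

### 3. Proof of Theorem 5.1

We first construct two indistinguishable families of systems. Write $H_{\rm out}$ and $H_{\rm noise}$ for $H(Y)/n$ and $H(Y|X)/n$, so that $L=H_{\rm out}-H_{\rm noise}$. In this section the constants in $O(\eta)$ are absolute. Other constants may depend on $\eta$ and on the bound for $\log I/\log(SJ)$.

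**Lemma A.2:** For every $\eta>0$ and every integer $q\ge1$, there are finitely supported distributions $\nu_0,\nu_1$ on $[0,1]$ with the same first $q$ moments, such that $\nu_0(0)\ge1-\eta$ and $\nu_1(0)=0$.

*Proof:* Take nodes $t_j=\rho^j$ for $0\le j\le q$, where $0<\rho<1$. For polynomials of degree at most $q$, Lagrange interpolation gives

$$f(0)=\sum_jc_jf(t_j),\qquad c_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j}.$$

As $\rho\to0$, we have $c_q\to1$ and every other $c_j\to0$. Move the terms with negative coefficients to the left. The two sides are now positive measures with equal mass and equal first $q$ moments. Normalise them and take $\rho$ small. □

**Lemma A.3:** Put $h=\log(SJ)$. Suppose that $h\to\infty$, $\log I=O(h)$, $n\le d$ and $T/\ell\to\infty$, and that $\ell$ either tends to infinity or is a constant integer. Fix a small $\eta$ with $1/\eta$ an integer, and suppose that $a\le1-3\eta$.

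There are two priors on systems under which the laws of the data $(X,Y)$ are at total variation distance $o(1)$. With probability $1-o(1)$, a system drawn from prior 0 has

$$H_{\rm noise}\ge(1-O(\eta))\log J,$$

and a system drawn from prior 1 has

$$H_{\rm noise}\le(a+O(\eta))\log J,\qquad H_{\rm out}\ge\min\{\log J,\ \log I+a\log J\}-O(\eta)\log J .$$

*Proof:*

**The systems.** They use $K$ output letters and work in *blocks* of $k$ runs. An *epoch* consists of $1/\eta$ blocks. We choose $K$, $k$ and a group length $g$ as follows.

- If $\ell$ is a constant integer, then $\ell\ge2$ and $J\to\infty$. Take $k=\ell$, $g=1$ and $K=\lfloor\eta J/k\rfloor$.
- If $\ell\to\infty$, take $K=J$ and $g=\lfloor\sqrt\ell\rfloor$. Let $k$ be the largest integer such that $g$ divides $k-1$ and $(k/\eta)K^{k-1+g}\le S$.

In both cases $k\sim\ell$, $\log K\sim\log J$ and $k/g=o(h)$. Put $M=K^k$ and $N=IK^{k-1}$. Then $\log M=h-o(h)$ and $\log N=\log(SI)-o(h)$.

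At the start of a block, the system holds a register $u$ of $k-1$ letters and reads an input $x$. The pair $r=(u,x)$ is one of $N$ *rows*. The system draws a word $v$ of $k$ letters from a distribution $P_r$ and outputs it during the block. The exception is the first block of each epoch, in which $v$ is uniform. Thus different epochs are independent.

The next register is computed from the *tail* $w=v_2\cdots v_k$. Split the tail into groups of $g$ letters, and read each group as a number modulo $K^g$. Add to it the $g$ inputs received while that group is sent, read as a number in base $I$.

The system needs to store its position in the epoch, the unsent letters, the finished sums and one partial sum. This takes at most $(k/\eta)K^{k-1+g}$ states, or $(k/\eta)K^{k-1}$ states when $g=1$. In both cases this is at most $S$.

Given all outputs up to the end of a block, the next row has a distribution $\pi(r|w)$ that depends only on the tail. A uniform integer in $\{0,\dots,I^g-1\}$ takes each residue modulo $K^g$ with probability at most $2/\min\{I,K\}^g$. Therefore

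$$\sum_w\pi(r|w)=\frac1I,\qquad \pi(r|w)\le\frac1A,\quad\text{where }\log A=k\log\min\{I,K\}-k/g.\tag{4}$$

**The priors.** Let $\zeta=2^{-(a+2\eta)h}$, which eventually exceeds $1/M$. Take $\nu_0,\nu_1$ from Lemma A.2, with a constant $q$ to be chosen below.

Under prior $i$, the weights $Z_{r,v}$ are independent. For each $t$ in the support of $\nu_i$, a weight takes the value $z=1/M+\zeta t$ with probability $\nu_i(t)/(Mz)$. With the remaining probability it is zero. So $Z_{r,v}\le2\zeta$, and for $j\ge1$,

$$EZ_{r,v}^j=\frac1M\sum_t\nu_i(t)\Big(\frac1M+\zeta t\Big)^{j-1}.$$

The mean is $1/M$, and the first $q$ moments agree under the two priors. Let $P_r$ be proportional to $Z_{r,\cdot}$, or uniform if that row vanishes.

We use the following form of the Chernoff bound. A sum of independent variables in $[0,c]$, with total mean $\mu$, lies within $\eta\mu+O(ch)$ of $\mu$ except with probability $2^{-C'h}$, for any chosen constant $C'$. There are $2^{O(h)}$ rows and words. So with probability $1-o(1)$ the following statements hold for all $r,v,w$.

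(i) $\sum_vZ_{r,v}\in[1-2\eta,1+2\eta]$.

(ii) $\sum_rP_r(\text{the tail is }w)=O(Ih)$. Here the terms lie in $[0,1]$, and by symmetry their total mean is $I$.

(iii) $\sum_r\pi(r|w)Z_{r,v}=O(1/M+h\zeta/A)$.

(iv) Under prior 0, the weights equal to $1/M$ have total at least $1-3\eta$ in each row.

Call such a table *good*.

**Entropies.** Fix a good table, and consider a block that is not the first of its epoch. Given the inputs and the earlier outputs, its law is some $P_r$.

Under prior 0, (i) and (iv) give $H(P_r)\ge(1-O(\eta))h$. Under prior 1, every nonzero weight is at least a constant times $\zeta$, so (i) gives $H(P_r)\le(a+2\eta)h+O(1)$.

Given only the earlier outputs, the law of the block is $\sum_r\pi(r|w)P_r$. By (i) and (iii), its entropy is at least

$$\min\{\log M,\ \log A+ah\}-o(h).$$

First blocks and incomplete epochs make up at most a fraction $\eta+o(1)$ of the runs. We apply the chain rule, use (4), and divide by $k\sim h/\log J$. This gives the three entropy bounds.

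**No row is used too often.** Fix a good table. Suppose that every tail has probability at most $cK^{1-k}$ in some block. By (4), every row has probability at most $c/N$ in the next block. By (ii), every tail then has probability $O(h)\,cK^{1-k}$.

An epoch starts with $c=1$ and has a constant number of blocks. So every row is used with probability at most $h^{O(1)}/N$ in any block. Epochs are independent, and each uses a row at most $1/\eta$ times. By the Chernoff bound, with probability $1-o(1)$ every row is used at most

$$h^{O(1)}(n/N+1)\ \le\ U:=2^{(a+\eta)h}$$

times. Here we used $n/(SI)\le2^{ah}$, which follows from $n\le d$.

**Indistinguishability.** Given the weights, draw independent Poisson counts with means $4UZ_{r,v}$. For each row, list the words with these multiplicities in random order. Conditional on its length, the list consists of independent samples from $P_r$. By (i), every list has length at least $U$ with probability $1-o(1)$.

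We can now simulate the sessions by taking the next word from the list whenever a row is used. The simulation does not depend on the prior, and it runs out of words with probability $o(1)$. It therefore suffices to compare the two laws of the counts.

A single count has a random mean $\xi\le\xi_*=8\cdot2^{-\eta h}$. It equals $i$ with probability

$$\sum_{j\ge i}\frac{(-1)^{j-i}E\xi^j}{i!\,(j-i)!}.$$

The terms with $j\le q$ agree under the two priors. So the two laws of this count differ in total variation by at most $\sum_{j>q}(2\xi_*)^j/j!=O(2^{-q\eta h})$. Under each prior the $NM=2^{O(h)}$ counts are independent. A sufficiently large constant $q$ makes the total distance $o(1)$. □

**Upper bound in Theorem 5.1.** In Theorem 4.2 we have $w\le\Delta+O(\kappa/\ell)$. Integrating its tail bounds gives

$$E\left|\hat L+\frac\Delta2-L\right|\le\frac\Delta2+O\!\left(\frac\kappa\ell+\frac{\log J}{\sqrt m}\right).$$

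Here $\kappa=O(\log h)$ and $\ell=h/\log J$, so the last term is $o(\log J)$. Also $0\le L\le\log I$, so the constant estimate $\frac12\log I$ has error at most $\frac12\log I$.

**Lower bound in Theorem 5.1.** By passing to subsequences, we may assume that $a$ converges, and that $\ell$ tends to infinity or is a constant integer. If $a\to1$ there is nothing to prove. Otherwise Lemma A.3 applies for all small $\eta$. Writing $E_i$ for expectation under prior $i$, it gives

$$E_1L-E_0L\ge\min\{\log I,\Delta\}-O(\eta)\log J .$$

Any estimator $\tilde L$ may be truncated to $[0,\log J]$ without increasing its error. Then $|E_1\tilde L-E_0\tilde L|=o(\log J)$, and hence

$$E_0|\tilde L-L|+E_1|\tilde L-L|\ge E_1L-E_0L-o(\log J).$$

The left side is at most twice the worst-case error of $\tilde L$. Letting $\eta\to0$ completes the proof. □

**Proof of Corollary 5.1.** Take $I=m=1$, so that $a\to\theta-1$. Theorem 4.1 gives $\log(W(y)/Q(y))\le(1-a)n\log J+o(n)$ for every $y$. This is the upper bound.

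For the lower bound we may assume that $\theta<2$. Let $\bar W_0,\bar W_1$ be the mixtures under the two priors of Lemma A.3. Concavity of entropy gives $H(\bar W_0)\ge(1-O(\eta))n\log J$. The two mixtures are at distance $o(1)$ on $J^n$ points, so their entropies differ by $o(n)$. Thus, for every $Q$,

$$E_1D(W\,\|\,Q)\ge H(\bar W_1)-E_1H(W)\ge(1-a-O(\eta))\,n\log J .$$

Now let $\eta\to0$. □

### 4. Proof of Theorem 6.1

Assume that $\varepsilon\le2^{-10}\log\min\{S,I,J\}$, and put

$$r=\lceil64\varepsilon\ell\rceil,\qquad k=\lfloor\log S\rfloor-r-4,\qquad j=\lfloor\log J\rfloor,\qquad i=\lfloor\log\min\{I,J\}\rfloor .$$

We have $64\varepsilon\ell\le(\log S)/8$ and $S\ge64$, so $k\ge1$.

**The systems.** Outputs are strings of $j$ bits, padded with zeros when necessary. An *address* is a tuple $(u,x,y,v)$, where $u,v$ are strings of $k$ bits, $x$ is an input and $y$ is a string of $j$ bits. The number of addresses is

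$$N=4^k2^jI\ge2^{-13}\,d\,2^{-128\varepsilon\ell}.$$

Let $f_1,f_2$ map addresses to strings of $r$ bits. The system $W_f$ repeats the following *round*, starting each time with an $r$-bit mask equal to zero.

1) Output a uniform string $u$, $j$ bits at a time, and remember it.
2) In one run, read $x$, choose $y$ and $v$ uniformly, and output $y$. Add $f_1(u,x,y,v)$ to the mask modulo 2, remember $v$, and forget $u$.
3) Output $v$, forgetting its bits as they are sent.
4) Repeat steps 1–3 with $f_2$ in place of $f_1$.
5) With probability $\pi$, output 1 and call the round *active*. Otherwise output 0 and replace the mask by a fresh uniform string.
6) Output the mask $i$ bits at a time, adding to each piece the same number of low-order bits of the current input.

Steps 1–4 store the mask and a string of at most $k$ bits, in one of four stages, so they use at most $2^{k+r+3}$ states. Steps 5 and 6 use at most $3\cdot2^r$ states. The total is at most $2^{k+r+4}\le S$.

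A round has length

$$\tau=4\lceil k/j\rceil+3+\lceil r/i\rceil\le8\ell+r/i\le10\ell\le T .$$

We set $\pi=4\tau\varepsilon/r$, which is at most $32\ell\varepsilon/r+4\varepsilon/i\le1$.

Let $W_0$ be the same system, except that it always replaces the mask in step 5. Its output distribution does not depend on its inputs, so its capacity is zero.

**Every $W_f$ leaks.** By the chain rule,

$$I(X;Y)\ge\sum_tI(X_t;Y_t\mid X_{<t},Y_{<t}).$$

In step 6 of an active round, the mask is determined by the earlier inputs and outputs. A piece of $i'\le i$ bits then reveals $X_t\bmod2^{i'}$. Each residue has probability at most $2/(2^{i'}+1)$, so this variable has entropy at least $i'/2$.

Each complete round therefore contributes at least $\pi r/2$ bits. A session has at least $T/(2\tau)$ complete rounds, and so $L(W_f)\ge\pi r/(4\tau)=\varepsilon$.

**A random $W_f$ looks like $W_0$.** Choose $f_1,f_2$ uniformly. At most $t=2n/\tau$ rounds begin, and we may complete the unfinished ones for the analysis. Their addresses are independent and uniform. Each round is active independently, and none of these choices depends on $f$.

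Form a bipartite multigraph with $N$ vertices on each side, in which each active round joins its two addresses. If this graph is a forest, the active masks are independent and uniform, given all inputs and addresses. To see this, remove leaves one at a time: the mask on a leaf edge contains a table entry that no remaining edge uses. So the data from $W_f$ and $W_0$ can be coupled to agree whenever there is no cycle.

The expected number of cycles of length $2s$, including double edges when $s=1$, is at most $(\pi t/N)^{2s}$. Suppose that

$$n\le2^{-18}\,\frac d\varepsilon\,2^{-128\varepsilon\ell}.$$

Then $\pi t\le8\varepsilon n\le N/4$, and a cycle occurs with probability at most $\sum_{s\ge1}16^{-s}=1/15$. The acceptance probabilities of any test on $W_0$ and on a random $W_f$ differ by at most $1/15$. Detecting leakage $\varepsilon$ would require a difference of at least $1/3$.

For a tester who chooses the inputs, omit $x$ from the addresses. This divides $N$ by $I$. The graph then does not depend on the tester's choices, and the same proof applies. □

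**Proof of Corollary 6.1.** With $I$ and $J$ fixed, we have $\ell=\Theta(\log S)$ and $d=\Theta(S^2)$. Put $z=d\ell/n\ge4$. The claimed rate is then of order $(\log z)/\ell$.

Theorem 4.2 gives an estimator with expected error

$$O\!\left(\frac{\log(d/n)+\log\log S}{\ell}+\frac1{\sqrt m}\right)=O\!\left(\frac{\log z}\ell\right).$$

By Markov's inequality, an estimator with worst-case expected error at most $\rho$ detects leakage $6\rho$, by comparing its value with $3\rho$. This proves both upper bounds, and shows that a lower bound for testing implies one for $R$.

Finally, take $\varepsilon=c'(\log z)/\ell$ for a sufficiently small constant $c'$. Since $\log z=O(\ell)$, this value is within the range of Theorem 6.1. That theorem requires $c'z^{Cc'}\log z\ge cz$, which fails for all $z\ge4$ when $c'$ is small enough. So leakage $\varepsilon$ cannot be detected. □
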